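# A Short Proof of the Scaled Relative Graph Stability Theorem for Non-Square Feedback Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Scaled Relative Graphs* (SRGs) reduce the analysis of a nonlinear feedback loop to the separation of two planar sets. Krebbekx, Tóth and Das consider two causal, possibly non-square operators of finite incremental gain whose SRGs stay uniformly separated as the feedback is scaled from zero to one. Under a chord assumption, they conclude that the loop is well-posed, with incremental gain at most the reciprocal of the final separation. We give a short proof that uses no SRG interconnection rules and no chord assumption. The gain bound is a reverse triangle inequality, and the classical method of continuity gives both existence and causality. The same inequality yields their gain bound for systems in *Linear Fractional Representation* (LFR) form, with well-posedness of the inner loop when the two blocks that connect it to the input and output are nonzero.

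## 1 Introduction

In the Nyquist diagram, a distance in the complex plane measures the robustness of a linear feedback loop. The *Scaled Relative Graph* (SRG) of Ryu, Hannah and Yin [2] allows nonlinear loops to be treated in a similar way, as shown by Chaffey, Forni and Sepulchre [3]. For square operators, the separation theorem was proved in corrected form in [4], by combining the SRG sum and inversion rules with repeated use of the small-gain theorem. The sum rule brings in an assumption called the chord property.

Krebbekx, Tóth and Das [1] extended the theorem to non-square *Multiple-Input Multiple-Output* (MIMO) operators and added well-posedness to its conclusions. Their proof embeds the operators among square ones, derives interconnection rules for restricted inputs, extends the argument of [4] to Banach spaces, and transfers the result back. For causality, it appeals to a further fixed point argument on finite time intervals.

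Chen, Khong and Sepulchre [5] showed that stability does not require the chord property. They distinguish three cases according to gain and phase. However, they assume well-posedness, and their conclusion does not include the reciprocal-distance gain bound. Well-posedness is also assumed in their extension to unbounded systems [6], while [7] retains the chord property for its explicit non-incremental gain bound.

The proof given here rests on two observations.

1. For a fixed reference signal of unit norm, the map from a signal to its SRG point is nonexpansive. Separation therefore gives the gain bound directly. No SRG of a sum is formed, so neither chords nor the case analysis of [5] are needed.
2. The resulting estimate survives restriction to the signals that vanish up to time $T$. Solvability on this subspace gives causality, so no estimate on truncated signals is needed.

Solvability itself comes from a continuation argument, as in [1,4]. The only external theorem used is the Banach fixed point theorem.

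We prove the feedback theorem of [1, Sec. 4.1] in full, and deduce the theorem of [1, Sec. 4.2] on systems in *Linear Fractional Representation* (LFR) form. As in the proof in [1], an inner loop that is disconnected from the input or the output is discarded. An example shows that such a loop need not be well-posed.

Section 2 fixes the setting, and Section 3 contains the basic inequality. Section 4 proves the two theorems. Examples and conclusions follow in Sections 5 and 6. The appendix treats the chord and arc completions that occur in the LFR theorem.

## 2 Preliminaries

### 2.1 Notation and Conventions

We write $j$ for the imaginary unit and $z^*$ for the conjugate of $z$. A subset of $\mathbb C_\infty=\mathbb C\cup\{\infty\}$ is *symmetric* if it is invariant under conjugation. Sums, products and inverses of sets are taken elementwise, with $1/0=\infty$, $1/\infty=0$, $\infty+z=\infty$, and $\infty\cdot z=\infty$ for $z\ne0$. The product $0\cdot\infty$ may be read as either $0$ or $\infty$. We set
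$$
\operatorname{rad}(\mathcal A)=\sup_{z\in\mathcal A}|z|,\qquad \operatorname{dist}(\mathcal A,\mathcal B)=\inf_{z\in\mathcal A,\;z'\in\mathcal B}|z-z'|.
$$
A set has the *chord property* if it contains the segment $[z,z^*]$ for each of its finite points $z$.

### 2.2 Signals, Systems and Stability

Let $L_2^d$ be the real Hilbert space of square-integrable signals $[0,\infty)\to\mathbb R^d$. The truncation $P_T$ sets a signal to zero after time $T$, and $L_{2e}^d$ consists of the signals whose truncations all lie in $L_2^d$. In any dimension, we write
$$
V_T=\{x\in L_2^d \mid P_Tx=0\}.
$$
This is a closed subspace. The incremental gain $\Gamma(H)$ of an operator $H:L_2^p\to L_2^q$ is its least Lipschitz constant, and $H$ is *incrementally stable* if $\Gamma(H)<\infty$.

The operator $H$ is *causal* if $P_TH=P_THP_T$ for all $T\geq 0$. Equivalently, for all $T\ge0$,
$$
x-x'\in V_T\ \Longrightarrow\ Hx-Hx'\in V_T. \tag{1}
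$$
A causal operator has exactly one causal extension to $L_{2e}^p$, given by $P_THx:=P_THP_Tx$. By uniqueness, extension commutes with sums and compositions. Hence, if a causal bijection of $L_2^p$ has a causal inverse, the two extensions are mutually inverse on $L_{2e}^p$.

For $H_1:L_2^p\to L_2^q$ and $H_2:L_2^q\to L_2^p$, the feedback relation $[H_1,H_2]=(H_1^{-1}+H_2)^{-1}$ consists of the pairs $(u,y)$ such that
$$
u=e+H_2y,\qquad y=H_1e
$$
for some $e\in L_2^p$. If $I+H_2H_1$ is bijective, this relation is the operator $H_1(I+H_2H_1)^{-1}$. For causal $H_1,H_2$, the loop is *well-posed* if $I+H_2H_1$ has a causal inverse on $L_{2e}^p$.

### 2.3 Systems in LFR Form

An LFR consists of an operator $\Phi:L_2^{n_z}\to L_2^{n_w}$ and a proper, stable, real rational transfer matrix $G$, written $G\in RH_\infty$. They are connected by
$$
z=G_{zw}w+G_{zu}u,\qquad w=\Phi z,\qquad y=G_{yw}w+G_{yu}u,
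$$
where $u\in L_2^p$ and $y\in L_2^q$. Each block of $G$ is a bounded causal linear operator. The relation from $u$ to $y$ is
$$
R=G_{yw}\,[\Phi,-G_{zw}]\,G_{zu}+G_{yu}. \tag{2}
$$
We call the inner loop *connected* if $G_{yw}\neq0$ and $G_{zu}\ne0$. Otherwise it is discarded and $R$ means $G_{yu}$, as in the proof in [1, Sec. 4.2].

**Problem statement:** Using only the SRGs of the components, show that $[H_1,H_2]$ and $R$ are everywhere defined causal operators, and bound their incremental gains.

## 3 The SRG of Non-Square Operators

### 3.1 Definition

Choose $n$ at least as large as every signal dimension in the interconnection, and regard each $L_2^d$ as a subspace of $L_2^n$ by appending zeros. For signals $x\neq0$ and $a$, let $\hat x=x/\|x\|$ and $a^\perp=a-\langle a,\hat x\rangle\hat x$, and define
$$
\zeta(x,a)=\frac{\langle a,\hat x\rangle+j\|a^\perp\|}{\|x\|}. \tag{3}
$$
Thus $\zeta(x,0)=0$. For $a\ne0$ we have $\zeta(x,a)=\frac{\|a\|}{\|x\|}e^{j\angle(x,a)}$, where $\angle(x,a)\in[0,\pi]$ is the angle between the signals. The polar form shows that
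$$
\zeta(x,-\tau a)=-\tau\,\zeta(x,a)^*,\qquad \zeta(-x,a)=-\zeta(x,a)^*,\qquad \zeta(a,x)=\frac1{\zeta(x,a)^*}, \tag{4}
$$
where $\tau\ge0$ and the last identity requires $a\neq0$.

**Definition 1.** For $H:L_2^p\to L_2^q$, the set $\operatorname{SRG}(H)$ consists of the points $\zeta(e-e',He-He')$ and their conjugates, for all distinct $e,e'\in L_2^p$.

The inputs range over $L_2^p$ only, so this is exactly the MIMO SRG of [1, Sec. 3.2]. It is nonempty and symmetric, and its radius is $\Gamma(H)$. The zeros may also be placed in other positions. The proofs only require one fixed linear isometric embedding for each signal space of the interconnection.

### 3.2 A Distance Inequality

**Lemma 1.** *For all signals $x\ne0$, $a$ and $b$,*
$$
\|x\|\,|\zeta(x,a)-\zeta(x,b)|\le\|a-b\|.
$$

*Proof.* By (3) and the reverse triangle inequality, the square of the left side is
$$
\langle a-b,\hat x\rangle^2+\big(\|a^\perp\|-\|b^\perp\|\big)^2\le\langle a-b,\hat x\rangle^2+\|a^\perp-b^\perp\|^2=\|a-b\|^2.\qquad\square
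$$

The decomposition (3) and the estimate on orthogonal components also underlie the sum rule in [2, Thm. 6] and [4, Lemma 4]. There they are converted into an inclusion of sets, which is where chords enter. We use the inequality itself.

## 4 Stability of Non-Square Feedback Systems

### 4.1 The Basic Feedback Loop

The next lemma is the classical method of continuity; see [8, Thm. 5.2] for the linear case. Its inductive step is familiar from Campanato's theory of near operators (see [9]), and it is also the mechanism of [4, Thm. 2].

**Lemma 2.** *Let $X$ be a Banach space, $K:X\to X$ a map, and $F_\tau=I+\tau K$. Suppose that, for some $c\in[0,\infty)$,*
$$
\|Kx-Kx'\|\le c\,\|F_\tau x-F_\tau x'\|\qquad\text{for all }x,x'\in X,\ \tau\in[0,1]. \tag{5}
$$
*Then $F_1$ is a bijection of $X$.*

*Proof.* Fix an integer $N>c$. If $F_\tau$ is bijective for some $\tau\in[0,1]$, then $C=\frac1NKF_\tau^{-1}$ is a strict contraction by (5). For every $u\in X$, the map $v\mapsto u-Cv$ has exactly one fixed point, so $I+C$ is bijective. Hence $F_{\tau+1/N}=(I+C)F_\tau$ is bijective. Starting from $F_0=I$, we reach $F_1$ in $N$ steps. $\square$

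**Theorem 1.** *Let $H_1:L_2^p\to L_2^q$ and $H_2:L_2^q\to L_2^p$, with $\operatorname{rad}(\operatorname{SRG}(H_2))<\infty$. Suppose that there are real numbers $r_\tau$ and $r$ with*
$$
\operatorname{dist}\big(\operatorname{SRG}(H_1)^{-1},-\tau\operatorname{SRG}(H_2)\big)\ge r_\tau\ge r>0\qquad\text{for all }\tau\in[0,1]. \tag{6}
$$
*Then $I+H_2H_1$ is a bijection of $L_2^p$, and $[H_1,H_2]$ is incrementally stable with $\Gamma([H_1,H_2])\le1/r_1$. If $H_1$ and $H_2$ are causal, the loop is well-posed.*

*Proof.* Put $K=H_2H_1$ and $F_\tau=I+\tau K$.

*Gain and existence.* For $e,e'\in L_2^p$, let
$$
a=e-e',\qquad y=H_1e-H_1e',\qquad b=Ke-Ke'.
$$
If $y\neq0$, then $a\ne0$, and Definition 1 and (4) give
$$
\zeta(y,a)\in\operatorname{SRG}(H_1)^{-1},\qquad \zeta(y,-\tau b)\in-\tau\operatorname{SRG}(H_2).
$$
These two points are at least $r_\tau$ apart, so Lemma 1 yields
$$
r_\tau\|y\|\le\|a+\tau b\|=\|F_\tau e-F_\tau e'\|. \tag{7}
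$$
This also holds if $y=0$. Since $\|b\|\le\Gamma(H_2)\|y\|$, we obtain (5) with $c=\Gamma(H_2)/r$. By Lemma 2, $F_1$ is bijective. At $\tau=1$, inequality (7) says that $\Gamma(H_1F_1^{-1})\le1/r_1$.

*Causality.* Let $H_1,H_2$ be causal, and suppose that $F_1e'-F_1e\in V_T$. By (1), the map
$$
K_ev:=K(e+v)-Ke
$$
sends $V_T$ into itself. Its increments are increments of $K$, so it satisfies (5) on $X=V_T$. Lemma 2 therefore provides $v\in V_T$ with
$$
F_1e'-F_1e=v+K_ev=F_1(e+v)-F_1e.
$$
Since $F_1$ is injective, $e'-e=v\in V_T$. Thus $F_1^{-1}$ satisfies (1). By Section 2.2, its extension is a causal inverse of $I+H_2H_1$ on $L_{2e}^p$. $\square$

**Remark 1.** The theorem in [1, Sec. 4.1] has the same conclusions. It also assumes that $\operatorname{SRG}(H_1)$ has finite radius and that one of the two SRGs has the chord property. The first assumption follows from (7) at $\tau=0$. The second is not needed, and neither is the standing convention $H_i(0)=0$ of [1].

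### 4.2 Systems in LFR Form

We write $\mathcal A\oplus\mathcal B$ and $\mathcal A\otimes\mathcal B$ for the improved chord and arc completions of [1], which are recalled in Appendix A. They contain $\mathcal A+\mathcal B$ and $\mathcal A\mathcal B$, respectively, and they preserve symmetry. Abbreviate $\mathcal S_{zw}=\operatorname{SRG}(G_{zw})$, and likewise for the other blocks. The bounding set $\mathcal G_\tau$ of [1, Sec. 4.2] is given by
$$
\begin{aligned}
\mathcal D_\tau&=\operatorname{SRG}(\Phi)^{-1}\oplus(-\tau\mathcal S_{zw}),\\
\mathcal Q_\tau&=(\mathcal S_{yw}\otimes\mathcal D_\tau^{-1})\otimes\mathcal S_{zu},\\
\mathcal G_\tau&=\mathcal Q_\tau\oplus\mathcal S_{yu}.
\end{aligned}
$$

**Theorem 2.** *Let $G\in RH_\infty$, and let $\Phi$ be causal with $\Gamma(\Phi)<\infty$. Suppose that $\operatorname{rad}(\mathcal G_\tau)\le\hat\Gamma<\infty$ for all $\tau\in[0,1]$. If the inner loop is connected, then $[\Phi,-G_{zw}]$ is well-posed. In all cases, the system $R$ of Section 2.3 is a causal operator $L_2^p\to L_2^q$, hence extends to $L_{2e}^p$, and*
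$$
\operatorname{SRG}(R)\subseteq\mathcal G_1,\qquad \Gamma(R)\le\operatorname{rad}(\mathcal G_1)\le\hat\Gamma.
$$

*Proof.* All the sets above are nonempty, and $\infty\notin\mathcal Q_1$ because $\mathcal G_1$ is bounded. If $G_{yw}=0$ or $G_{zu}=0$, it follows that $\mathcal Q_1=\{0\}$. Then $\mathcal S_{yu}\subseteq\mathcal G_1$, which proves the claim for $R=G_{yu}$. Assume from now on that the loop is connected.

*Well-posedness.* Fix $s_0\in\mathcal S_{yu}$ and nonzero points $s_1\in\mathcal S_{yw}$, $s_2\in\mathcal S_{zu}$. For every finite $d\in\operatorname{SRG}(\Phi)^{-1}-\tau\mathcal S_{zw}$, the point $s_0+s_1s_2/d$ lies in $\mathcal G_\tau$. Consequently,
$$
|d|\ge\frac{|s_1s_2|}{1+\hat\Gamma+|s_0|}>0.
$$
This is (6) for $H_1=\Phi$ and $H_2=-G_{zw}$. By Theorem 1, $[\Phi,-G_{zw}]$ is well-posed and incrementally stable. Hence (2) is a causal operator on $L_2^p$.

*Gain.* Take two distinct inputs, and let $u\ne0$, $z$, $w$ and $y$ now denote the differences of the corresponding signals. With $v=G_{zu}u$ and $b=G_{yw}w$, we have
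$$
v=z-G_{zw}w,\qquad y=b+G_{yu}u.
$$
It suffices to show that $\zeta(u,b)\in\mathcal Q_1$. Indeed, Lemma 3(a) of the appendix then gives $\zeta(u,y)\in\mathcal G_1$, and $\mathcal G_1$ is symmetric.

Suppose that $w\ne0$. Then $z\neq0$ and $v\ne0$, because $\Phi$ and $[\Phi,-G_{zw}]$ are single-valued. By (4),
$$
\zeta(w,z)\in\operatorname{SRG}(\Phi)^{-1},\qquad\zeta(w,-G_{zw}w)\in-\mathcal S_{zw}.
$$
Lemma 3(a) gives $\zeta(w,v)\in\mathcal D_1$, so $\zeta(v,w)\in\mathcal D_1^{-1}$. Moreover, $\zeta(w,b)\in\mathcal S_{yw}$ and $\zeta(u,v)\in\mathcal S_{zu}$. Applying Lemma 3(b) to the triple $(v,w,b)$ and then to $(u,v,b)$ gives $\zeta(u,b)\in\mathcal Q_1$.

Suppose that $w=0$, so that $\zeta(u,b)=0$. If $v=0$, then $0\in\mathcal S_{zu}$. Otherwise $z=v\ne0$, so $0\in\operatorname{SRG}(\Phi)$ and $0\in\mathcal D_1^{-1}$. In either case, $\mathcal Q_1$ contains a product with a zero factor. Since $\infty\notin\mathcal Q_1$, we conclude that $0\in\mathcal Q_1$. $\square$

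## 5 Examples

### 5.1 A Non-Square Loop That Attains the Bound

Let $p=1$, $q=2$, $H_1e=(0,e)^\top$ and $H_2y=-y_2/2$. Then $\operatorname{SRG}(H_1)^{-1}=\{\pm j\}$ and $\Gamma(H_2)=1/2$, so (6) holds with $r_\tau=1-\tau/2$. Theorem 1 bounds the gain by $2$. Since $[H_1,H_2]u=(0,2u)^\top$, the constant $1/r_1$ cannot be lowered in general.

Neither SRG has the chord property. This is clear for $\operatorname{SRG}(H_1)=\{\pm j\}$. For $H_2$, a nonzero input $(f,f)^\top$ gives the point $(-1+j)/4$. The midpoint $-1/4$ of its chord is missing, because $(-y_2/2,0)=-(y_1,y_2)/4$ forces $y=0$.

### 5.2 An LFR with a Disconnected Loop

Take scalar signals, $\Phi=I$, $G_{zw}(s)=s/(s+1)$, and $G_{yw}=G_{zu}=G_{yu}=0$. Since $|G_{zw}(j\omega)|<1$ for every real $\omega$, Parseval's identity places $\mathcal S_{zw}$ in the open unit disk. Hence $\mathcal D_\tau=1-\tau\mathcal S_{zw}$ omits $0$, and $\mathcal G_\tau=\{0\}$ for all $\tau\in[0,1]$.

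However, $I-G_{zw}\Phi=1/(s+1)$ produces only continuous signals, so it is not invertible on $L_{2e}^1$. For a disconnected loop, the well-posedness assertion of [1, Sec. 4.2] can therefore refer only to $R=G_{yu}$, which is how the proof there treats it.

## 6 Conclusion

The incremental SRG stability theorem for non-square loops follows from a reverse triangle inequality and the method of continuity. The inequality gives the bound $1/r_1$ without a chord assumption. The continuation lemma gives existence when applied on $L_2^p$, and causality when applied on $V_T$. Chords and arcs are needed only for the composite LFR bound, and their rules follow from the same inequality.

## Appendix A. Chord and Arc Completions

For $\mathcal A\subseteq\mathbb C$, with arguments taken in $(-\pi,\pi]$, let
$$
\mathcal A^{\mathrm c}=\bigcup_{z\in\mathcal A}[z,z^*],\qquad
\mathcal A^+=\{|z|e^{jt}\mid z\in\mathcal A,\ |t|\le|\arg z|\},\qquad
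\mathcal A^-=-(-\mathcal A)^+.
$$
For subsets of $\mathbb C_\infty$, the points $0$ and $\infty$ contribute only themselves. The improved completions of [1] are
$$
\begin{aligned}
\mathcal A\oplus\mathcal B&=(\mathcal A^{\mathrm c}+\mathcal B)\cap(\mathcal A+\mathcal B^{\mathrm c}),\\
\mathcal B\otimes\mathcal A&=(\mathcal B^+\mathcal A)\cap(\mathcal B\mathcal A^+)\cap(\mathcal B^-\mathcal A)\cap(\mathcal B\mathcal A^-).
\end{aligned}
$$
The next lemma is a pointwise form of the sum and product rules of [2, Thms. 6 and 7]. As in [2], the product rule rests on the triangle inequality for angles.

**Lemma 3.** *Let $\mathcal A,\mathcal B\subseteq\mathbb C_\infty$ be symmetric, and let $(x,a,b)$ be signals with $x\ne0$ and $\zeta(x,a)\in\mathcal A$.*

*(a) If $\zeta(x,b)\in\mathcal B$, then $\zeta(x,a+b)\in\mathcal A\oplus\mathcal B$.*

*(b) If $a\neq0$ and $\zeta(a,b)\in\mathcal B$, then $\zeta(x,b)\in\mathcal B\otimes\mathcal A$.*

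*Proof.* (a) By (3), the difference $\zeta(x,a+b)-\zeta(x,a)$ has the same real part as $\zeta(x,b)$. By Lemma 1, its modulus is at most $|\zeta(x,b)|$. It therefore lies on the chord of $\zeta(x,b)$, and so $\zeta(x,a+b)\in\mathcal A+\mathcal B^{\mathrm c}$. Exchanging $a$ and $b$ gives the other inclusion.

(b) If $b=0$, then $0\in\mathcal B$ and $\zeta(x,b)=0\in\mathcal B\mathcal A$. Otherwise, put $\alpha=\angle(x,a)$, $\beta=\angle(a,b)$ and $\theta=\angle(x,b)$. Lemma 1 for the unit vectors $\hat x,\hat a,\hat b$ gives
$$
|e^{j\theta}-e^{j\alpha}|\le\|\hat b-\hat a\|=|e^{j\beta}-1|,
$$
so $|\theta-\alpha|\le\beta$. Exchanging $x$ and $b$ gives $|\theta-\beta|\le\alpha$. Hence
$$
\zeta(x,b)=|\zeta(a,b)|e^{j(\theta-\alpha)}\,\zeta(x,a)=\zeta(a,b)\,|\zeta(x,a)|e^{j(\theta-\beta)}
$$
lies in both $\mathcal B^+\mathcal A$ and $\mathcal B\mathcal A^+$. By (4) and symmetry, the same argument applies with $a,\mathcal A,\mathcal B$ replaced by $-a,-\mathcal A,-\mathcal B$. It places $\zeta(x,b)$ in $(-\mathcal B)^+(-\mathcal A)=\mathcal B^-\mathcal A$ and in $(-\mathcal B)(-\mathcal A)^+=\mathcal B\mathcal A^-$. $\square$

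## References

[1] J. P. J. Krebbekx, R. Tóth and A. Das. Analysis of non-square nonlinear MIMO systems using scaled relative graphs (extended version). arXiv:2507.16513, 2025.

[2] E. K. Ryu, R. Hannah and W. Yin. Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry. *Mathematical Programming*, 194:569–619, 2022.

[3] T. Chaffey, F. Forni and R. Sepulchre. Graphical nonlinear system analysis. *IEEE Transactions on Automatic Control*, 68(10):6067–6081, 2023.

[4] T. Chaffey, A. Kharitenko, F. Forni and R. Sepulchre. A homotopy theorem for incremental stability. *IEEE Transactions on Automatic Control*, 2025. arXiv:2412.01580.

[5] C. Chen, S. Z. Khong and R. Sepulchre. Soft and hard scaled relative graphs for nonlinear feedback stability. arXiv:2504.14407, 2025.

[6] C. Chen, S. Z. Khong and R. Sepulchre. Scaled relative graph separation for unbounded nonlinear systems. arXiv:2611.29657, 2026.

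[7] J. P. J. Krebbekx, R. Tóth, A. Das and T. Chaffey. Amplitude-dependent Bode diagrams via scaled relative graphs. arXiv:2603.09382, 2026.

[8] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2nd edition, 1983.

[9] A. Tarsia. Differential equations and implicit function: a generalization of the near operators theorem. *Topological Methods in Nonlinear Analysis*, 11(1):115–133, 1998.

**Note on attribution.** The causality step in Theorem 1 is a nonlinear counterpart of a classical linear fact: a closed invariant subspace of a bounded operator is also invariant under its resolvent on the unbounded component of the resolvent set. See H. Radjavi and P. Rosenthal, *Invariant Subspaces*, Springer, 1973.
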